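# Benign Overfitting in Generative Models without the Gaussian Ansatz: Sharp Rates at Zero Ridge

Claude

*Autonomous unpublished manuscript*

## Abstract

A generator can be trained by matching presampled latent variables to the data through optimal transport and regressing on the matched pairs. Chae, Kim and Kim showed that the risk of this procedure tends to zero under a Gaussian universality ansatz, a benign eigenvalue condition and well-specification. Their theorem also requires a positive ridge, so the generator it describes does not interpolate. We analyze the procedure without the ansatz. For a positive ridge, we prove risk bounds for general feature maps, with no benign eigenvalue condition and no well-specification. Our main theorem concerns zero ridge. With Gaussian latent variables in dimension $d\ge5$, the minimum-norm Matérn generator reproduces every training point and has expected squared risk $O(n^{-1/d})$ for every data distribution with a finite moment of order greater than three. No feature map or ridge parameter has a better worst-case rate, and for the same kernel every fixed positive ridge is strictly worse. With only a second moment, this generator attains the minimax rate in the 1-Wasserstein distance.

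## 1 Introduction

Generative models are expected to produce new samples, and a model that can reproduce its training set is often assumed to generalize poorly. In regression, by contrast, an exact fit to noisy labels can be harmless. This phenomenon is called *benign overfitting* [4].

Chae et al. [8] brought this idea to generative modeling. They fix $n$ latent variables, pair them with the $n$ data points by optimal transport (OT), and fit a linear model in a feature space. Their Theorem 5.3 states that the expected risk of the fitted generator tends to zero.

That theorem leaves two difficulties open, both noted in [8, Appendix E.2]. First, the pairing makes every label depend on every latent variable. The proof avoids this dependence by assuming that the features can be replaced by Gaussian ones that are independent of the noise. Second, the ridge must be positive, so the training data are not fitted exactly. We therefore ask:

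*Does a generator that exactly interpolates the OT pairing generalize, and at what rate?*

We show that it does, and we determine the rate. The explanation differs from the one in regression: the noise created by the pairing tends to zero, so the model only has to avoid amplifying it. The difficulty is that this noise might concentrate where interpolation is least stable. Our results are the following.

- In Section 3, we show that the noise vanishes. For Gaussian latent variables we give a rate that survives multiplication by random weights depending on the whole latent sample.
- In Section 4.1, we bound the risk at positive ridge for general feature maps, without the ansatz, benign eigenvalues or well-specification.
- In Section 4.2, we prove our main theorem: the ridgeless Matérn generator has risk $O(n^{-1/d})$, with no logarithmic factor. The data may have atoms or lie on a manifold, and the OT map may be discontinuous.
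- In Section 4.3, we show that this rate is optimal over all feature maps, and that a fixed positive ridge misses it.

## 2 Background

### 2.1 Generative modeling as regression via optimal transport

Let $z_1,\dots,z_n\sim\xi$ and $x_1,\dots,x_n\sim\nu$ be independent samples in $\mathbb R^d$, with $n\ge2$. Write $m_q=(\mathbb E|x_1|^q)^{1/q}$. The following is Assumption 4.1 of [8], and it is in force throughout.

**Assumption 2.1.** Both $\xi$ and $\nu$ have finite second moments, and $\xi$ is absolutely continuous.

By Brenier's theorem, the optimal coupling of $\xi$ and $\nu$ for the quadratic cost is unique, and it is induced by a map $G^*=\nabla\varphi$ with $\varphi$ convex. Let $(y_1,\dots,y_n)$ be the rearrangement of the data that minimizes $\sum_i|z_i-y_i|^2$. It is almost surely unique, because two distinct rearrangements tie only on a hyperplane of latent configurations. Hence the pairs $(z_i,y_i)$ are exchangeable and $y_1\sim\nu$. Comparing with a transposition gives

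$$(y_i-y_j)\cdot(z_i-z_j)\ge0. \tag{1}$$

The regression model is $y_i=G^*(z_i)+\epsilon_i$, and we set $\sigma_n^2=\mathbb E|\epsilon_1|^2$.

### 2.2 Feature models and population risks

A feature map assigns measurably to each $z$ a linear map $\psi(z)$ from $\mathbb R^d$ into a separable Hilbert space. The trained generator is $\hat G_\delta=\psi(\cdot)^\top\hat\beta$, where $\hat\beta$ minimizes

$$\Phi(\beta)=\sum_{i=1}^n|\psi(z_i)^\top\beta-y_i|^2+\delta\|\beta\|^2. \tag{2}$$

For $\delta=0$ we take the minimizer of least norm. For $r\in\{1,2\}$, define

$$\mathcal R_r(G)=\int|G-G^*|^r\,d\xi .$$

The risk studied in [8] is $\mathcal R_2$. The coupling $(G,G^*)_\sharp\xi$ shows that $\mathcal W_r^r(G_\sharp\xi,\nu)\le\mathcal R_r(G)$.

## 3 The Noise of the Optimal Transport Pairing

The analysis in [8] uses only that $\sigma_n$ is bounded. We show that it tends to zero, at a rate governed by the moments of $\nu$.

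**Definition 3.1.** A triple $(r,q,\theta)$ is *admissible* if it equals $(1,2,1)$, or if $r=2$, $0<\theta\le1$ and $2+\theta<q<\infty$. Its *exponent* is $\alpha=2\theta/(1+\theta)$.

Thus $\alpha=1$ is available for $r=1$ under a second moment, and for $r=2$ when $q>3$. Every $q>2$ allows $r=2$ with some $\alpha>0$.

**Proposition 3.2.**

(i) *We have $\sigma_n\to0$.*

(ii) *Let $\xi=\mathcal N(0,I_d)$ and $\bar d=\max(d,5)$, and let $(r,q,\theta)$ be admissible. Let $\omega\ge0$ be any function of $z_1,\dots,z_n$ such that*

$$\mathbb E[\omega^p\mid z_1]^{1/p}\le Ae^{A|z_1|}\quad\text{for some }p>2,\ A\ge1. \tag{3}$$

*Then $\mathbb E[\omega|\epsilon_1|^r]\le C\,m_q^r\,n^{-\alpha/\bar d}$, where $C$ depends only on $d,q,\theta,p,A$.*

No independence between $\omega$ and $\epsilon_1$ is assumed. In Section 4.2, $\omega$ will measure how strongly interpolation amplifies the label at $z_1$. The proof is in Appendix B.

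## 4 Benign Overfitting Theory without the Ansatz

### 4.1 General feature maps with a positive ridge

Fix a feature map; if it is random, condition on it. Put

$$\Sigma=\mathbb E[\psi(z_1)\psi(z_1)^\top],\qquad \mathcal A(t)=\inf_\beta\big\{\mathcal R_2(\psi^\top\beta)+t\|\beta\|^2\big\}.$$

Then $\mathcal A(t)\to0$ as $t\to0$ exactly when $G^*$ lies in the $L^2(\xi)$ closure of the model. This condition is necessary for $\mathcal R_2$ to vanish. In the well-specified case $G^*=\psi^\top\beta^*$, we have $\mathcal A(t)\le t\|\beta^*\|^2$.

**Theorem 4.1.** *Let $\delta>0$.*

(i) *If $\operatorname{tr}\Sigma<\infty$, then*

$$\mathbb E\mathcal R_1(\hat G_\delta)\le C_d\Big(1+\frac{\operatorname{tr}\Sigma}{\delta}\Big)^{1/2}\big(\sigma_n^2+\mathcal A(\delta/n)\big)^{1/2}.$$

(ii) *If $\|\psi(z)\|_{\rm HS}\le\kappa$ for all $z$, then, with a universal constant $C$,*

$$\mathbb E\mathcal R_2(\hat G_\delta)\le2\Big(1+\frac{\kappa^2}\delta\Big)^2\mathcal A(\delta/n)+C\Big(1+\frac{\kappa^2\log n}{\delta}\Big)\Big(\sigma_n^2+\frac{m_2^2}n\Big).$$

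The proof is in Appendix C. Combining the theorem with Proposition 3.2 gives the following.

**Corollary 4.2.** *Suppose that $\operatorname{tr}\Sigma<\infty$ and that $G^*$ lies in the closure of the model. Then $\mathbb E\mathcal R_1(\hat G_\delta)\to0$ for every fixed $\delta>0$. For bounded features, $\mathbb E\mathcal R_2(\hat G_\delta)\to0$ in each of the following cases:*

- *$\delta=\log n$;*
- *$\delta>0$ is fixed, $\xi=\mathcal N(0,I_d)$, and $m_q<\infty$ for some $q>2$.*

The benign eigenvalue condition is also unnecessary for the variance term within the Gaussian surrogate of [8]. In the notation of their Lemma E.2, that term equals $\sigma_n^2\,\mathbb E\operatorname{tr}(C_\delta)/d$. Since $\operatorname{tr}C_\delta\le\operatorname{tr}\Sigma/(4\delta)$, it vanishes by Proposition 3.2(i) for every fixed $\Sigma$ of finite trace.

### 4.2 Benign overfitting at zero ridge

Fix an integer $s>d/2$ and consider the Matérn kernel

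$$k_s(z-z')=(2\pi)^{-d}\int\cos\big(w\cdot(z-z')\big)(1+|w|^2)^{-s}\,dw,$$

applied to each output coordinate separately. This is the infinite-width limit of the neural-network-like model of [8, Appendix C.5] with random Fourier features. Its Hilbert space is the Sobolev space $H^s(\mathbb R^d)$. For odd $d$ and $s=(d+1)/2$, it is a multiple of the Laplace kernel $e^{-|z-z'|}$. The kernel does not depend on $n$ or $\nu$.

**Theorem 4.3 (Main theorem).** *Let $d\ge5$ and $\xi=\mathcal N(0,I_d)$, and let $\hat G_0$ be the ridgeless generator for $k_s$. Almost surely, $\hat G_0(z_i)=y_i$ for all $i$. For every admissible $(r,q,\theta)$ and every $\nu$,*

$$\mathbb E\mathcal R_r(\hat G_0)\le C\,m_q^r\,n^{-\alpha/d},$$

*where $C$ depends only on $d,s,q,\theta$. In particular,*

$$\mathbb E\mathcal R_2(\hat G_0)\le Cm_q^2\,n^{-1/d}\quad(q>3),\qquad \mathbb E\mathcal W_1(\hat G_{0\sharp}\xi,\nu)\le Cm_2\,n^{-1/d},$$

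*and $\mathbb E\mathcal R_2(\hat G_0)\to0$ at a polynomial rate whenever $m_q<\infty$ for some $q>2$.*

For the proof, in Appendix D, we write $\hat G_0=\sum_iL_iy_i$ with $L_i(z_j)=\mathbf 1\{i=j\}$. Close pairs of latent variables can make $L_i$ large, and gaps can make it spread. We show that, in every moment of order less than $d$, it nevertheless decays rapidly on the scale of the local spacing. The resulting amplification weights satisfy (3) when $d\ge5$.

Although $\hat G_0$ can produce every training point, a fresh latent variable almost surely produces none of them, unless all the data are zero. Indeed, $\hat G_0$ is then nonconstant and real analytic on the connected set $\mathbb R^d\setminus\{z_1,\dots,z_n\}$, so its level sets are null.

The same rates hold in probability for a network of polynomial width; see Appendix D.4.

### 4.3 Optimality of the ridgeless generator

**Theorem 4.4.** *Let $\xi=\mathcal N(0,I_d)$. Suprema below are over all $\nu$ supported in the closed unit ball.*

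(i) *Consider any feature map chosen without access to the data or to $\nu$. It may be random and may depend on $n$ and on the latent variables. For any $\delta\ge0$, even one chosen from the data,*

$$\sup_\nu\mathbb E\mathcal R_2(\hat G_\delta)\ge c_d\,n^{-1/d}.$$

(ii) *Every estimator $\hat\nu$ satisfies $\sup_\nu\mathbb E\mathcal W_1(\hat\nu,\nu)\ge c_d\,n^{-1/d}$.*

(iii) *Let $\nu$ be uniform on $\{0,e_1\}$. For the kernel $k_s$ and every fixed $\delta>0$,*

$$n^{1/(2s-1)}\,\mathbb E\mathcal R_2(\hat G_\delta)\to\infty .$$

The proof is in Appendix E. Part (ii) is known [22] and is included for completeness.

By Theorem 4.3 and part (i), the best worst-case risk over all models (2) has order exactly $n^{-1/d}$ for $d\ge5$, and interpolation attains it. Since $2s-1\ge d$, part (iii) shows that a fixed positive ridge is strictly worse for the same kernel.

## 5 Conclusion

Regression on an OT pairing generalizes because its noise vanishes. This gives risk bounds without a universality ansatz, and it allows exact interpolation at the best worst-case rate available to any feature model.

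The results have limits. For fixed $\delta$, our squared-risk consistency uses bounded features, Gaussian latent variables and slightly more than two moments in place of the ansatz. The ridgeless theorem covers integer $s$ and $d\ge5$. Its squared-risk optimality is among feature models, not among all estimators. Whether interpolating generators can exploit smoothness of $\nu$ to outperform the empirical distribution is a separate question that we do not address.

## A Further Related Work

### A.1 Benign overfitting and kernel interpolation

The closest work is [8], which builds on [4] and on the ansatz of [21]. Farghly et al. [10] prove negative results for score matching, a different training objective. In ordinary noisy regression on bounded domains, Laplace and Sobolev interpolants are inconsistent in fixed dimension [5, 12, 19]. Theorem 4.3 shows that such kernels behave differently on OT pairs.

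Decay of the functions $L_i$ is known for quasi-uniform points [14] and, for surface splines, under slowly varying spacing [13]. Local sampling inequalities at random points appear in [16]. Appendix D combines these ideas with weighted energy estimates in the style of Agmon [1]. The leave-one-out argument in Appendix C is due to Zhang [26]. The dimension count in Appendix E follows the width lower bounds for ridge functions in [3, 20].

### A.2 Estimating optimal transport maps

For bi-Lipschitz OT maps and $d\ge3$, nearest-neighbor extension of the pairing [18] and Lipschitz-constrained regression on it [15] attain squared risk $n^{-2/d}$ up to logarithms. Without regularity, Cazelles et al. [7] obtain $L^1$ error $n^{-1/(4d)}$ for compactly supported measures. The stability theorem of Wang and Wang [25] gives squared risk $n^{-2/(3d)}$ for the semi-discrete plug-in map, when the target is bounded and $d\ge5$. These last two estimators almost surely output training points.

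The ingredients of the unweighted noise bound have precedents. Dyadic matching is classical [2], and the $n^{-2/d}$ rate for the transport cost of compactly supported measures is in [9]. Integrated oscillation bounds for convex gradients are in [6], and passages from a duality gap to a distance are in [7, 11]. Interpolation requires a version with dependent weights and unbounded data, which we prove in full.

## B Missing Details for Section 3

### B.1 Proof of Proposition 3.2(i)

The law of $(z_1,y_1)$ is a coupling of $\xi$ and $\nu$. Its cost is the expected squared $\mathcal W_2$ distance between the two empirical measures. Empirical measures with finite second moments converge in mean square for $\mathcal W_2$, so this cost tends to $\mathcal W_2^2(\xi,\nu)$.

These couplings are tight, and every weak limit point is optimal by lower semicontinuity. They therefore converge to $(\mathrm{Id},G^*)_\sharp\xi$. For bounded continuous $g$, the variables $|y_1-g(z_1)|^2$ are uniformly integrable because $y_1\sim\nu$. Hence $\mathbb E|y_1-g(z_1)|^2\to\mathcal R_2(g)$, and so $\limsup\sigma_n\le2\mathcal R_2(g)^{1/2}$. The right side can be made arbitrarily small. □

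### B.2 Oscillation and duality gap

In the rest of this appendix and in Appendix D, $\xi$ is standard Gaussian with density $\rho$. Thus $\varphi$ is finite on $\mathbb R^d$. Rescaling $\nu$ does not change the pairing, so we assume $m_q=1$.

The symbol $\Gamma(z)$ denotes a function of the form $Ce^{C|z|}$, where $C$ may change between occurrences. We write $\Theta=\Gamma\rho^{-1/q}$. The letter $P$ ranges over unit lattice cubes, with centers $c_P$. Over a bounded distance, $\rho$ changes by at most a factor $\Gamma$. Also,

$$\sum_P\Gamma(c_P)\rho(c_P)^\gamma<\infty\quad\text{for every }\gamma>0. \tag{4}$$

Let $\operatorname{osc}(z,t)=\operatorname{diam}\partial\varphi(\bar B(z,t))$.

**Lemma B.1.** *Fix $t_0>0$. Every subgradient of $\varphi$ on $\bar B(z,t_0)$ has norm at most $\Theta(z)$. For $0<t\le t_0$,*

$$\int_P\operatorname{osc}(z,t)\,dz\le t\,\Theta(c_P).$$

*Proof.* Let $v\in\partial\varphi(a)$ and $b\ne v$. Monotonicity gives $(\nabla\varphi(x)-b)\cdot(x-a)\ge(v-b)\cdot(x-a)$. Thus $|\nabla\varphi-b|\ge|v-b|/2$ on the cone with apex $a$, axis $v-b$ and half-angle $\pi/3$. Averaging over the part of this cone in $B(a,t)$ yields

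$$\sup_{v\in\partial\varphi(\bar B(z,t))}|v-b|\le Ct^{-d}\int_{B(z,2t)}|\nabla\varphi-b| .$$

The first claim follows by taking $b=0$ and $t=t_0$, and using Hölder's inequality with $\int|\nabla\varphi|^q\rho=1$.

Next take $b$ to be the average of $\nabla\varphi$ on $B(z,2t)$. The Hessian of $\varphi$ is a positive semidefinite matrix measure, so its variation is controlled by the measure $\Delta\varphi$. The Poincaré inequality for functions of bounded variation gives $\operatorname{osc}(z,t)\le Ct^{1-d}\Delta\varphi(B(z,2t))$. By Fubini's theorem, the integral over $P$ is at most $Ct\,\Delta\varphi(B(c_P,C))$. Testing $\Delta\varphi$ against a cutoff and using the first claim bounds this mass by $\Theta(c_P)$. □

Let $\varphi^*$ be the convex conjugate of $\varphi$, and put $D(z,x)=\varphi(z)+\varphi^*(x)-z\cdot x\ge0$.

**Lemma B.2.** $\mathbb E D(z_1,y_1)\le Cn^{-2/\bar d}$.

*Proof.* Realize $x_j=G^*(z_j')$, where $(z_j')$ is an independent Gaussian sample. The OT pairing minimizes the sum of $D$ over all pairings, so it suffices to construct one good pairing. By convexity,

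$$D(z,G^*(z'))\le|z-z'|\,|G^*(z)-G^*(z')| .$$

Process the dyadic cubes of side $t\le1$ from fine to coarse, starting at a scale that separates all $2n$ points. In each cube, pair as many unmatched $z_i$ with unmatched $z'_j$ as possible. After the unit cubes, pair the remaining points arbitrarily.

The number of points left in a processed cube $Q$ is the absolute difference of its two sample counts. Its mean is at most $2\min\{n\xi(Q),\sqrt{n\xi(Q)}\}$. Applying this to the children of $Q$ gives the same bound, up to a constant, for the expected number of pairs formed in $Q$.

Each such pair costs at most $\sqrt d\,t\operatorname{osc}(a,\sqrt d\,t)$ for every $a\in Q$, and hence at most $\sqrt d\,t^{1-d}\int_Q\operatorname{osc}(a,\sqrt d\,t)\,da$. Put $\mu_P=n\sup_P\rho$ and $\gamma=1-2/\bar d$. By Lemma B.1, the pairs formed inside $P$ have expected total cost at most

$$\Theta(c_P)\sum_{t\le1\text{ dyadic}}t^{2-d}\min\big\{\mu_Pt^d,\sqrt{\mu_Pt^d}\big\}\le\Theta(c_P)\,\mu_P^{\gamma}.$$

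For $d\ge5$, the last step holds because the terms decay geometrically on both sides of $t=\mu_P^{-1/d}$. For $d\le4$, it follows by bounding the minimum by $(\mu_Pt^d)^{3/5}$.

A pair formed in the final step costs at most $\Theta(z)+\Theta(z')$, since $\Theta$ is radial and increasing. On average, at most $2\mu_P^\gamma$ points of $P$ reach that step. The expected total cost is therefore at most $n^\gamma\sum_P\Gamma(c_P)\rho(c_P)^{\gamma-1/q}$. Since $\gamma>1/2\ge1/q$, this is $O(n^\gamma)$ by (4). Divide by $n$. □

### B.3 Proof of Proposition 3.2(ii)

We first record two pointwise bounds. Write $D_1=D(z_1,y_1)$. For $u=\epsilon_1/|\epsilon_1|$, $t>0$ and $v\in\partial\varphi(z_1+tu)$, the definition of $\varphi^*$ gives

$$D_1\ge t\,u\cdot y_1-\varphi(z_1+tu)+\varphi(z_1)\ge t\,u\cdot(y_1-v).$$

Therefore

$$|\epsilon_1|\le D_1/t+\operatorname{osc}(z_1,t). \tag{5}$$

For the second bound, consider the cone with apex $z_1$, axis $y_1$ and half-angle $\pi/3$. It contains a cube $P$ whose distance from $z_1$ lies in $[1,C_d]$. By (1), each of the $N_P$ latent variables in $P$ has a label of norm at least $|y_1|/2$. Thus $(1+N_P)|y_1|^q\le2^q\sum_j|x_j|^q$. Together with Lemma B.1, this gives

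$$|\epsilon_1|\le SV\,\Theta(z_1),\qquad S=1+\Big(\frac1n\sum_j|x_j|^q\Big)^{1/q},\quad V=1+\max_P\Big(\frac{n\xi(P)}{1+N_P}\Big)^{1/q}. \tag{6}$$

The maximum is over the boundedly many cubes at such distances. The variable $S$ is independent of the latent variables, and $\mathbb ES^q\le2^q$. Given $z_1$, each $N_P$ is binomial with parameters $n-1$ and $\xi(P)$, so $\mathbb E[(1+N_P)^{-k}\mid z_1]\le k!\,(n\xi(P))^{-k}$. Hence every conditional moment of $V$ is bounded.

We may assume $\omega\ge1$. Fix a function $\Theta\ge1$ for which (6) holds, and set

$$X=\omega\,(SV\Theta(z_1))^{r-1},\qquad\text{so that}\qquad\omega|\epsilon_1|^r\le X|\epsilon_1|.$$

Let $0<\tau\le1$. Use (5) with $t=\tau X$ when $\tau X\le1$, and use (6) otherwise. This gives

$$\omega|\epsilon_1|^r\le\frac{D_1}\tau+X\operatorname{osc}(z_1,\tau X)\mathbf 1\{\tau X\le1\}+\tau^\theta\omega^{1+\theta}\big(SV\Theta(z_1)\big)^{q_0}, \tag{7}$$

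where $q_0=1+(r-1)(1+\theta)$. Admissibility gives $q_0<q$.

Since $1+\theta<p$, Hölder's inequality bounds the mean of the last term by $\tau^\theta\int\Gamma\rho^{1-q_0/q}\le C\tau^\theta$.

For the middle term, put $X_0=1+\omega(SV)^{r-1}e^{-A|z_1|}$. This variable has a bounded conditional moment of some order $p'>2$. On $\{z_1\in P\}$ we have $X\le b_PX_0$, where $b_P=\Gamma(c_P)\rho(c_P)^{-(r-1)/q}$. Split according to $2^{k-1}\le X_0<2^k$ and apply Lemma B.1. The contribution of $P$ to the mean is at most

$$C\sum_{k\ge1}2^{k(1-p')}b_P\int_P\operatorname{osc}\big(z,\min\{1,\tau2^kb_P\}\big)\rho(z)\,dz\le\tau^\theta\,\Gamma(c_P)\rho(c_P)^{1-q_0/q}.$$

Here we used $\min\{1,x\}\le x^\theta$ and $1+\theta<p'$. By (4), the sum over $P$ is $O(\tau^\theta)$.

Lemma B.2 now bounds the mean of (7) by $C(n^{-2/\bar d}/\tau+\tau^\theta)$. Take $\tau=n^{-2/(\bar d(1+\theta))}$. □

## C Missing Details for Section 4.1

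Write $\psi_i=\psi(z_i)$ and $\Psi\beta=(\psi_i^\top\beta)_{i\le n}$.

### C.1 Proof of Theorem 4.1(i)

Fix $\beta_0$ and put $v=\hat\beta-\beta_0$. Since $\Phi$ is quadratic with minimizer $\hat\beta$,

$$\|\Psi v\|^2+\delta\|v\|^2\le\Phi(\beta_0),\qquad \mathbb E\Phi(\beta_0)\le2n\sigma_n^2+2n\mathcal R_2(\psi^\top\beta_0)+\delta\|\beta_0\|^2. \tag{8}$$

With $|\cdot|_1$ denoting the $\ell^1$ norm on $\mathbb R^d$, let

$$U=\sup_{\|\beta\|\le1}\Big|\int|\psi^\top\beta|_1\,d\xi-\frac1n\sum_i|\psi_i^\top\beta|_1\Big|.$$

We use symmetrization and contraction [17, Lemma 6.3 and Theorem 4.12]. They bound the $L^2$ norm of the uniform deviation over a class $\{|f|\}$ by four times the $L^2$ norm of $\sup_f|n^{-1}\sum_i\varsigma_if(z_i)|$, where the $\varsigma_i$ are independent random signs. For the $k$th output coordinate, this last norm is $(\mathbb E\|\psi_1e_k\|^2/n)^{1/2}$. Summing over $k$ gives $\mathbb EU^2\le16d\operatorname{tr}\Sigma/n$.

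By (8),

$$\mathcal R_1(\hat G_\delta)\le\mathcal R_2(\psi^\top\beta_0)^{1/2}+\sqrt{d\,\Phi(\beta_0)/n}+U\sqrt{\Phi(\beta_0)/\delta}.$$

Take expectations, apply the Cauchy–Schwarz inequality, and minimize over $\beta_0$. □

### C.2 Proof of Theorem 4.1(ii)

By linearity, $\hat G_\delta$ is the sum of the ridge fit to the clean labels $G^*(z_i)$ and the ridge fit $\psi^\top\beta_\epsilon$ to the noise.

*Clean labels.* Fit $n+1$ independent clean observations, and call the residuals $u_i$. Comparing the objective with its value at any fixed $\beta$ gives $\mathbb E|u_1|^2\le\mathcal A(\delta/(n+1))\le\mathcal A(\delta/n)$. By the normal equations, the residual at $z_1$ of the fit that omits $z_1$ is

$$\Big(I+\psi_1^\top\big(\delta I+\textstyle\sum_{j\ne1}\psi_j\psi_j^\top\big)^{-1}\psi_1\Big)u_1 .$$

So the clean fit on $n$ points has expected risk at most $(1+\kappa^2/\delta)^2\mathcal A(\delta/n)$.

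*Noise.* Let $\tau=C_0\kappa^2\log n$, and define the events

$$E_i=\Big\{n\Sigma\preceq4\sum_{j\ne i}\psi_j\psi_j^\top+\tau I\Big\}.$$

We claim that $\mathbb P(E_i^c)\le n^{-2}$ for a large universal $C_0$. By passing through increasing finite-rank projections, it suffices to work in finite dimension. We may also assume $n\|\Sigma\|>\tau$, since otherwise $E_i$ always holds.

We use [24, Theorem 7.7.1]. For independent centered symmetric matrices with $X_j\preceq LI$ and $\sum_j\mathbb EX_j^2\preceq V$, and for $t\ge\|V\|^{1/2}+L/3$, it states that

$$\mathbb P\Big(\lambda_{\max}\Big(\sum_jX_j\Big)\ge t\Big)\le\frac{4\operatorname{tr}V}{\|V\|}\exp\Big(-\frac{t^2/2}{\|V\|+Lt/3}\Big).$$

Put $T=(n\Sigma+\tau I)^{-1/2}$ and $X_j=T(\Sigma-\psi_j\psi_j^\top)T$ for $j\ne i$. The hypotheses hold with $L=\kappa^2/\tau$ and $V=LnT\Sigma T$. Moreover, $\|V\|\le L$ and $\operatorname{tr}V/\|V\|\le2n$. Take $t=1/4$. Outside an event of probability at most $n^{-2}$,

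$$(n-1)\Sigma\preceq\sum_{j\ne i}\psi_j\psi_j^\top+\tfrac14(n\Sigma+\tau I),$$

which implies $E_i$. This proves the claim.

The ridge formula gives $\|\Psi\beta_\epsilon\|^2+\delta\|\beta_\epsilon\|^2\le\sum_i|\epsilon_i|^2$. If some $E_i$ holds, it follows that

$$\beta_\epsilon^\top\Sigma\beta_\epsilon\le\Big(4+\frac\tau\delta\Big)\frac1n\sum_i|\epsilon_i|^2 .$$

If none holds, then

$$\beta_\epsilon^\top\Sigma\beta_\epsilon\le\frac{2\kappa^2}{\delta}\sum_i\big(|x_i|^2+|G^*(z_i)|^2\big)\mathbf 1_{E_i^c}.$$

Since $E_i$ is independent of $(z_i,x_i)$, the last expression has mean at most $4\kappa^2m_2^2/(\delta n)$. Combining the two fits proves the theorem. □

## D Missing Details for Section 4.2

The squared norm associated with $k_s$ is $\|f\|^2=\int\mathcal E(f)$, where

$$\mathcal E(f)=\sum_{j=0}^s\binom sj|\nabla^jf|^2 .$$

For $f\in H^s$, let $If$ be the function of least norm that agrees with $f$ at the latent variables. It is orthogonal to every function that vanishes at all of them. The latent variables are almost surely distinct, so the minimum-norm functions $L_i$ with $L_i(z_j)=\mathbf 1\{i=j\}$ exist. We have $If=\sum_if(z_i)L_i$ and $\hat G_0=\sum_iL_iy_i$. In particular, $\hat G_0$ interpolates.

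### D.1 A deterministic localization estimate

Call a cube *full* if each of its $K_0^d$ congruent subcubes contains a latent variable, where $K_0=K_0(d,s)$ is large. Start from the unit lattice cubes, and repeatedly split a cube into its $2^d$ children whenever all the children are full. This process terminates. Call the final cubes *leaves*, and let $\ell(z)\le1$ be the side of the leaf containing $z$.

If $u\in H^s$ vanishes at the latent variables and $Q$ is a leaf of side $t$, then

$$t^{d-2s}\sup_Q|u|^2+\sum_{j\le s}t^{2(j-s)}\int_Q|\nabla^ju|^2\le C\int_Q\mathcal E(u). \tag{9}$$

For $t=1$, this is the Sobolev embedding. Otherwise $Q$ is full, and we rescale it to a unit cube. The Bramble–Hilbert lemma gives a polynomial $\pi$ of degree less than $s$ such that

$$\|u-\pi\|_{H^s}+\|u-\pi\|_\infty\le C\|\nabla^su\|_{L^2}.$$

Such polynomials satisfy $\|\nabla\pi\|_\infty\le C\|\pi\|_\infty$, and every point of $Q$ is within $\sqrt d/K_0$ of a zero of $u$. For large $K_0$ this gives $\|\pi\|_\infty\le2\|u-\pi\|_\infty$, and (9) follows.

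**Lemma D.1.** *There is $\eta=\eta(d,s)>0$ with the following property. Let $W$ be smooth, positive and bounded, with $\ell^j|\nabla^jW|\le\eta W$ for $1\le j\le s$. Then, for all $f\in H^s$ and all $z$,*

$$|If(z)-f(z)|^2\le C\,\frac{\ell(z)^{2s-d}}{W(z)}\int W\mathcal E(f).$$

*Proof.* Put $u=If-f$, $X^2=\int W\mathcal E(u)$ and $Y^2=\int W\mathcal E(f)$. Since $\ell$ is bounded below, $Wu\in H^s$. Leibniz's rule gives $\nabla^k(Wu)=W\nabla^ku+T_k$ for $k\le s$, where

$$|T_k|\le C\eta W\sum_{j<s}\ell^{j-s}|\nabla^ju| .$$

On each leaf, $W$ varies by at most a constant factor. Hence (9) gives $\int|T_k|^2/W\le C\eta^2X^2$.

The function $Wu$ vanishes at the latent variables, so $\langle f+u,Wu\rangle=0$. Expanding this identity yields $X^2\le XY+C\eta X(X+Y)$. For small $\eta$ we obtain $X\le3Y$. Now apply (9) on the leaf containing $z$. □

### D.2 Decay of the functions $L_i$

Define $R_0\ge0$ by $n\rho=1$ on $\{|z|=R_0\}$, with $R_0=0$ if $n\rho(0)<1$. Put $[z]=\min(|z|,R_0)$. The typical spacing near $z$, capped at one, is

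$$h(z)=\min\{1,(n\rho(z))^{-1/d}\}=\exp\frac{[z]^2-R_0^2}{2d}.$$

We measure decay by the symmetric function

$$J(z,a)=\frac{h(z)h(a)}{(h(z)+h(a)+|z-a|)^2}\le\min\Big\{\frac{h(z)}{h(a)},\ \frac{h(a)}{h(z)},\ \Big(1+\frac{|z-a|}{h(a)}\Big)^{-1}\Big\}.$$

If $[z]=[a]+u$ with $u\ge0$, then $h(z)/h(a)\ge e^{u^2/(2d)}$. Consequently, for each $A>0$,

$$e^{A[z]}\le C_A\,e^{A[a]}/J(z,a). \tag{10}$$

Set $M_0=2d+2$. Since $n\rho\le h^{-d}$, we also have

$$n\rho(z)J(z,a)^{M_0}\le H_a(z):=h(a)^{-d}\Big(1+\frac{|z-a|}{h(a)}\Big)^{-d-2},\qquad\int H_a\le C. \tag{11}$$

Fix a smooth compactly supported $\chi$ with $0\le\chi\le1$ and $\chi=1$ on the unit ball. Write $\chi_z=\chi(\cdot-z)$.

**Lemma D.2.** *For every $M\ge1$ and $1\le p<d$,*

$$\mathbb E\big[|L_1(z)|^p\mid z_1=a\big]^{1/p}\le Ce^{C\min(|z|,|a|)}J(z,a)^M .$$

*Moreover, $\big(\mathbb E|I\chi_z(z)-1|^2\big)^{1/2}\le\Gamma(z)h(z)$.*

*Proof.* **Step 1: a slowly varying scale.** Fix $N>\max\{d,2(M+s+1)\}$. For a constant $K_1\ge2$ chosen below, let

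$$\lambda(z)=\sup_x\big\{K_1\max(\ell(x),h(x))-|x-z|\big\}.$$

This function is 1-Lipschitz, and $K_1\max(\ell,h)\le\lambda\le K_1$.

We smooth it using the regularized distance [23, Chapter VI, Theorem 2]. Off any closed set, there is a smooth function comparable to the distance to that set, whose derivatives of order $j$ are at most $C_j\,\mathrm{dist}^{1-j}$. The constants do not depend on the set. Apply this to the graph of $\lambda$ in $\mathbb R^{d+1}$ and restrict to $\mathbb R^d\times\{0\}$. We obtain a smooth $\tilde\lambda\asymp\lambda$ with $|\nabla^j\tilde\lambda|\le C_j\lambda^{1-j}$.

For fixed $z$, set

$$W(x)=\tilde\lambda(x)^N\big(\lambda(z)^2+|x-z|^2\big)^{-N}.$$

Since $\lambda(x)\le\lambda(z)+|x-z|$, we have $|\nabla^jW|\le C_N\lambda^{-j}W$ for $j\le s$, with $C_N$ independent of $K_1$. For large $K_1$, Lemma D.1 therefore applies and gives

$$|If(z)-f(z)|^2\le C\lambda(z)^{2s-d}\int\Big[\frac{\lambda(x)\lambda(z)}{(\lambda(z)+|x-z|)^2}\Big]^N\mathcal E(f)(x)\,dx. \tag{12}$$

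**Step 2: moments of the scale.** We claim that, for every $k\ge1$ and all $z,a$,

$$\mathbb E\big[(\lambda(z)/h(z))^k\mid z_1=a\big]\le Ce^{C[z]}. \tag{13}$$

If $|z|\ge R_0$, then $h(z)=1$ and the claim is immediate. Otherwise choose $g=Ce^{C|z|}$ such that $h\le g\,h(z)$ and $n\rho\ge h(z)^{-d}/g$ on $B(z,K_1+\sqrt d)$. Then $\lambda(z)\le K_1(g\,h(z)+t_*)$, where $t_*$ is the largest side $t$ of a leaf within distance $K_1t$ of $z$.

For each dyadic $t\le1$, there are boundedly many cubes of side $t$ within this distance. Such a cube can be a leaf only if one of its $(2K_0)^d$ congruent subcubes misses $z_2,\dots,z_n$. This has probability at most $C\exp(-c(t/h(z))^d/g)$. Summing over $t$ bounds the $k$th moment of $t_*/h(z)$ by $Cg^{k/d}$, which proves (13).

The bracket in (12) is at most $(1+|x-z|/\lambda(z))^{-1}$, and $\mathcal E(\chi_z)\le C$. Thus $|I\chi_z(z)-1|\le C\lambda(z)^s\le C\lambda(z)$. The second assertion of the lemma now follows from (13).

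**Step 3: a local interpolant.** Let $a=z_1$ and $t=h(a)/(1+[a])$. On $B(a,t)$ we have $|[x]^2-[a]^2|\le2$. Hence, on this ball, $h\asymp h(a)$, $n\rho\le Ct^{-d}$ and $J(\cdot,a)\ge c$.

Take a smooth $\chi_0$ supported in the open unit ball with $\chi_0(0)=1$. Define

$$b(x)=\chi_0\Big(\frac{x-a}t\Big)\prod_j\frac{(z_j-x)\cdot(z_j-a)}{|z_j-a|^2},\qquad \Pi=\prod_j\frac{C_0t}{|z_j-a|},$$

where both products run over $j\ge2$ with $|z_j-a|<t$. Then $b(z_j)=\mathbf 1\{j=1\}$, so $L_1=Ib$. For a suitable $C_0=C_0(d,s)\ge1$, Leibniz's rule gives $|\nabla^kb|\le Ct^{-k}\Pi$ for $k\le s$. In particular, $\int\mathcal E(b)\le Ct^{d-2s}\Pi^2$. For $0<p'<d$, independence gives

$$\mathbb E[\Pi^{p'}\mid z_1=a]\le\exp\Big(\int_{B(a,t)}\Big(\frac{C_0t}{|x-a|}\Big)^{p'}n\rho(x)\,dx\Big)\le C. \tag{14}$$

**Step 4: conclusion.** Write $\zeta=\lambda/h\ge1$. Since $t\le\lambda(a)/2$, every $x\in B(a,t)$ satisfies

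$$\lambda(x)\asymp\lambda(a),\qquad\lambda(z)+|x-z|\ge c\,(\lambda(z)+\lambda(a)+|z-a|).$$

So the bracket in (12) is at most $C\zeta(z)\zeta(a)J(z,a)$ on the support of $b$. Also, $\lambda(z)/t\le(1+[a])\zeta(z)/J(z,a)$. Applying (12) to $b$ yields

$$|L_1(z)|^2\le C\,\Pi^2\big((1+[a])\zeta(z)\zeta(a)\big)^{N+2s}J(z,a)^{N-2s}.$$

This bound absorbs $|b(z)|^2$, because $J(\cdot,a)\ge c$ on the support of $b$.

Apply Hölder's inequality with (13) and (14), for some $p'\in(p,d)$. The conditional $L^p$ norm of $L_1(z)$ is at most $Ce^{C([z]+[a])}J^{N/2-s}$. By (10), we can replace the exponential by $e^{C\min(|z|,|a|)}$ at the cost of one power of $J$. □

### D.3 Proof of Theorem 4.3

Put $g(z,a)=G^*(a)-\chi_z(a)G^*(z)$. Then

$$\hat G_0(z)-G^*(z)=\sum_iL_i(z)\epsilon_i+\sum_iL_i(z)g(z,z_i)+\big(I\chi_z(z)-1\big)G^*(z). \tag{15}$$

Let $\Lambda(z)=\sum_iJ(z,z_i)^{M_0}$. This is a sum of independent variables in $[0,1]$, with bounded total mean by (11). Thus each of its moments is bounded, also conditionally on $z_1$.

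The triangle inequality (for $r=1$) and the Cauchy–Schwarz inequality (for $r=2$) give, for any vectors $v_i$,

$$\Big|\sum_iL_i(z)v_i\Big|^r\le\sum_iF_i(z)|v_i|^r,\qquad F_i(z)=|L_i(z)|^r\Big(\frac{\Lambda(z)}{J(z,z_i)^{M_0}}\Big)^{r-1}.$$

Since $d\ge5$, we can fix $p$ with $2<p<d/2$. Then $rp<d$, so Lemma D.2 and Hölder's inequality give

$$\mathbb E[F_1(z)^p\mid z_1=a]^{1/p}\le Ce^{C\min(|z|,|a|)}J(z,a)^{M_0}. \tag{16}$$

We bound the expected $r$th power of the $L^r(\xi)$ norm of each term in (15).

*The noise term.* By exchangeability, its contribution is at most $\mathbb E[\omega|\epsilon_1|^r]$, where

$$\omega=n\int F_1(z)\rho(z)\,dz .$$

Minkowski's inequality, (16) and (11) show that $\omega$ satisfies (3), with $A$ independent of $n$. Proposition 3.2(ii) bounds this contribution by $Cn^{-\alpha/d}$.

*The oscillation term.* Its contribution is at most

$$C\iint n\rho(z)\rho(a)\,e^{C\min(|z|,|a|)}J(z,a)^{M_0}\,|g(z,a)|^r\,dz\,da .$$

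Write $h_P=\sup_Ph$. Where $|z-a|\le1$, Lemma B.1 gives $|g(z,a)|^r\le\Theta(a)^{r-1}\operatorname{osc}(a,|z-a|)$. Substituting $z=a+h(a)u$ and using Lemma B.1 again, we get

$$\int_P\int_{|z-a|\le1}H_a(z)\operatorname{osc}(a,|z-a|)\,dz\,da\le\int\frac{\int_P\operatorname{osc}(a,\min\{1,h_P|u|\})\,da}{(1+|u|)^{d+2}}\,du\le h_P\Theta(c_P).$$

Where $|z-a|>1$, use $|g(z,a)|^r\le\Theta(z)^r+\Theta(a)^r$. The rest of the integrand is symmetric in $z$ and $a$, so it suffices to treat $\Theta(a)^r$. For that term, $\int_{|z-a|>1}H_a(z)\,dz\le Ch(a)$.

By (11), the two regions together contribute at most

$$\sum_P\Gamma(c_P)\,\rho(c_P)^{1-r/q}\,h_P. \tag{17}$$

*The last term.* By Lemmas D.2 and B.1, it contributes at most $\int\Gamma\rho^{1-r/q}h^r$. This is also bounded by (17).

Finally, $h\le(n\rho)^{-\alpha/d}$ because $\alpha\le1$. By (4), the sum (17) is $O(n^{-\alpha/d})$ provided that $1-r/q>\alpha/d$. For $r=1$, this reads $1/2>1/d$. For $r=2$, it holds because

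$$1-\frac2q>\frac\theta{2+\theta}\ge\frac{2\theta}{5(1+\theta)}\ge\frac\alpha d .$$

This proves Theorem 4.3. □

### D.4 Finitely many random features

Take $N\ge n^{8s}$ independent features $\sqrt{2k_s(0)/N}\cos(w\cdot z+b)$. Here $w$ has density proportional to $(1+|w|^2)^{-s}$, and $b$ is uniform on $[0,2\pi]$. The resulting kernel $\tilde k$ has mean $k_s$ and pointwise variance $O(1/N)$. Let $K$ and $\tilde K$ be the two Gram matrices.

With probability $1-O(n^{2-d})$, the latent variables are separated by at least $1/n$. Interpolating with disjoint bumps then shows that $\|K^{-1}\|\le Cn^{2s-d}$. Since $\|K-\tilde K\|=O_{\mathbb P}(n/\sqrt N)$, the same bound holds for $\tilde K^{-1}$ with probability tending to one.

With $k(z)=(k_s(z-z_i))_i$ and $\tilde k(z)$ defined likewise, the difference of the two interpolants is

$$(\tilde k(z)-k(z))^\top\tilde K^{-1}y+k(z)^\top\tilde K^{-1}(K-\tilde K)K^{-1}y .$$

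We have $|k(z)|\le C\sqrt n$, $\|\tilde k-k\|_{L^2(\xi)}=O_{\mathbb P}(\sqrt{n/N})$ and $\|y\|=O_{\mathbb P}(\sqrt n)$. So the $L^2(\xi)$ norm of the difference is $O_{\mathbb P}(n^{2+2(2s-d)}/\sqrt N)=O_{\mathbb P}(n^{2-2d})$. The rates of Theorem 4.3 therefore hold in probability for the finite network.

## E Missing Details for Section 4.3

### E.1 Proof of Theorem 4.4(i)

For a unit vector $u$ and $b\in[-1,1]$, the map

$$G_{u,b}(z)=u\,\mathbf 1\{u\cdot z>b\}$$

is the gradient of the convex function $(u\cdot z-b)_+$. It is therefore the OT map from $\xi$ to a law on $\{0,u\}$. Draw $(u,b)$ uniformly, independently of the features and the latent variables.

For every $\delta\ge0$, $\hat\beta$ lies in the range of $\Psi^\top$. So, unless its risk is infinite, $\hat G_\delta$ lies in a subspace $\mathcal V\subset L^2(\xi;\mathbb R^d)$ of dimension at most $nd$ that is independent of $(u,b)$. Condition on $\mathcal V$.

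Let $t=c_dn^{-1/d}$ with $c_d$ small. Let $\mathcal G$ be the span of $2nd$ translates of $\chi_0(\cdot/t)$ with disjoint supports in the unit ball. Norms and inner products below are those of Lebesgue $L^2$. Every $g\in\mathcal G$ satisfies $\|\nabla g\|=Ct^{-1}\|g\|$.

Integration by parts gives $\langle G_{u,b},\nabla g\rangle=-\int_{u\cdot z=b}g$, and this hyperplane integral vanishes for $|b|>1$. By the Fourier slice identity, Plancherel's theorem and Jensen's inequality,

$$\mathbb E\langle G_{u,b},\nabla g\rangle^2=c\int|w|^{1-d}|\hat g(w)|^2\,dw\ge c\,\|g\|^2\Big(\frac{\|\nabla g\|}{\|g\|}\Big)^{1-d}=c\,t^{d+1}\|\nabla g\|^2 .$$

The space $\nabla\mathcal G$ has dimension $2nd$, so it contains $nd$ orthonormal fields orthogonal to $\mathcal V$. Since $\rho$ is bounded below on the unit ball, Bessel's inequality gives

$$\mathbb E\mathcal R_2(\hat G_\delta)\ge c\,nd\,t^{d+1}\ge c\,n^{-1/d}.$$

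The supremum over $\nu$ is at least this average. □

### E.2 Proof of Theorem 4.4(ii)

Place $4n$ disjoint balls of radius $t=c_dn^{-1/d}$ in the unit ball, with centers $a_k^\pm$ for $k\le2n$. Draw independent random signs $\varsigma_k$, and let $\nu$ be uniform on the points $a_k^{\varsigma_k}$. The set $U$ of indices missing from the sample has at least $n$ elements. The function

$$f(x)=\sum_{k\in U}\varsigma_k\big[(t-|x-a_k^+|)_+-(t-|x-a_k^-|)_+\big]$$

is 1-Lipschitz and satisfies $\int f\,d\nu\ge t/2$. Given the sample, the signs indexed by $U$ remain uniform, so $\mathbb E\int f\,d\hat\nu=0$. Hence $\mathbb E\mathcal W_1(\hat\nu,\nu)\ge t/2$. □

### E.3 Proof of Theorem 4.4(iii)

Here $G^*=G_{e_1,0}$. For $0<t\le1/s$, let $\Delta_t^s$ be the forward difference of order $s$ with step $te_1$. We have $|\Delta_t^sG^*|=1$ on the slab

$$\{z\in[-1,1]^d:\ -st<z\cdot e_1<-(s-1)t\},$$

which has volume at least $t$. Every $G\in H^s$ satisfies $\|\Delta_t^sG\|_{L^2}\le t^s\|G\|$, where $\|G\|$ is the kernel norm. Since $\rho$ is bounded below on $[-1,1]^d$,

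$$\sqrt t\le t^s\|G\|+C\,\mathcal R_2(G)^{1/2}.$$

Choosing $t=c(1+\|G\|^2)^{-1/(2s-1)}$ with $c$ small yields

$$\mathcal R_2(G)\ge c\,(1+\|G\|^2)^{-1/(2s-1)}.$$

For every $\beta_0$ we have $\delta\|\hat G_\delta\|^2\le\Phi(\beta_0)$. By (8),

$$\delta\,\mathbb E\|\hat G_\delta\|^2\le2n\big(\sigma_n^2+\mathcal A(\delta/n)\big)=o(n).$$

The last step uses Proposition 3.2(i) and the density of $H^s$ in $L^2(\xi)$. Jensen's inequality now gives $n^{1/(2s-1)}\,\mathbb E\mathcal R_2(\hat G_\delta)\to\infty$. □
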